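# Central Flows at Finite Amplitude: When a Corrected Flow Exists, and When None Does

Claude

*Autonomous unpublished manuscript*

## Abstract

The central flow of Cohen et al. models gradient descent at the edge of stability through a cubic expansion of the loss. Its authors ask how to correct it when several eigenvalues are unstable and higher-order terms matter, and whether any flow survives at large learning rates. We answer both questions for smooth models with a strictly convex Lipschitz loss, near a manifold of minimizers with nonsingular kernel. We take a limit $\varepsilon\to0$ in which oscillations are small in weight space but of order one at the input of the loss.

The answer depends on noise. With an exponential-family gradient noise of any fixed temperature $T\in(0,1]$, a corrected flow exists at every learning rate and for any number of unstable eigenvalues. For even losses we compute it exactly. If $T\to0$ and $T\log(1/\varepsilon)\to\infty$, it becomes the subgradient flow, along the manifold, of the sharpness-aware objective $\max_\delta [L(w+\delta)-|\delta|^2/\eta]$.

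If $T\log(1/\varepsilon)\to0$, and in particular without noise, this picture fails. Take soft-label cross-entropy and small initial oscillations. Near any nondegenerate rest point of the central flow whose covariance has rank at least two, gradient descent cannot come to rest. For weak forcing, no flow on the weights describes it there. We also construct cross-entropy models in which two runs with the same oscillation mean and covariance follow $X$ and $-X$, for an arbitrary smooth vector field $X$ on a ball.

## 1 Introduction

Gradient descent on neural networks usually oscillates along the sharpest directions of the loss. Cohen et al. (2025) showed that a differential equation, the *central flow*, can predict the time-averaged trajectory. Their derivation expands the loss to third order, so the oscillation enters only through its covariance.

They also report where this breaks down: at large learning rates, and more often for cross-entropy than for the squared loss. They leave two questions open.

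1. A higher-order correction is known for one unstable eigenvalue. What is the correction for several (their Appendix C.2)?
2. At large learning rates, does some corrected flow capture the trajectory, or does chaos rule out every flow (their Section 6.1)?

We answer these questions in a scaling limit that keeps the full nonlinearity of the loss. Section 3 sets up this limit and introduces a candidate correction, the *variational central flow*.

Section 4 shows that chaos is no obstacle in the presence of noise. A flow exists at every learning rate (Theorem 1). For even losses the stationary law of the oscillation has a closed form, and the flow converges to the variational central flow as the noise vanishes slowly (Theorem 2).

Section 5 shows that without noise the obstacle is memory. For even losses, or at small amplitude, the iterates follow one two-cycle at a time, provided there are finitely many (Theorem 3). For cross-entropy near the threshold, this gives a flow when one eigenvalue is unstable. It rules out a flow near rest points of higher rank (Theorem 4). Far above the threshold, even adding the covariance to the state is not enough (Theorem 5).

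All results are proved for the discrete iteration. The proofs are in Appendix A.

## 2 Related Work

**Flows at the edge of stability.** Damian et al. (2023) identified the cubic feedback behind the central flow. Their Appendix F gives the higher-order correction for one unstable eigenvalue. Berthier (2026) derives the central flow by the method of multiple scales for a weakly perturbed valley, which is our setting when the loss is quadratic. See also arXiv:2612.30515 on averaging for central flows.

Rod flow (Regis and Chewi, 2026a) and edge flow (Marion, 2026) add the oscillation to the state and evaluate the loss at its two ends. Our Lyapunov function is a modification of the edge coupling discussed by Regis and Chewi (2026b). We ask when the extra state can be eliminated, and when it is insufficient.

**Non-quadratic losses.** Two-cycles and their bifurcations are studied by Chen and Bruna (2023), Ahn et al. (2023) and Gan (2026). Longer cycles and chaos for logistic maps appear in Chotibut et al. (2021) and Meng et al. (2024). We study the slow motion that such oscillations cause.

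**Motion along minimizers.** Limiting flows on a manifold of minimizers were derived by Li et al. (2022) and Arora et al. (2022). For label noise and the squared loss, Damian et al. (2021) found a log-determinant regularizer below the stability threshold. The free energy in Theorem 2 is its counterpart for other even losses, and remains valid above the threshold.

**Tools.** We use stochastic averaging (Khasminskii, 1968) and the pseudo-orbit arguments of Conley (1978). Jumps between critical points occur in slowly forced gradient flows (Agostiniani and Rossi, 2017). A logarithmic noise threshold is familiar from annealing (Hajek, 1988). Reversible laws and period-two behavior for parallel updates go back to Peretto (1984) and Marcus and Westervelt (1989). Lie bracket drifts are classical in oscillatory control (Sussmann and Liu, 1991).

## 3 The Dynamics at Finite Amplitude

### 3.1 Setting

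Let $f:\mathbb R^d\to\mathbb R^n$ be smooth. It represents the outputs of a model minus their targets. Write $J=Df$, let $K=JJ^\top$ be the kernel, and set
$$M=\{y: f(y)=0,\ K(y)\succ0\}.$$
Let $\Pi_y$ project onto the tangent space of $M$ at $y$, and let $\pi$ be the nearest-point projection onto $M$.

Throughout, the loss $\ell:\mathbb R^n\to\mathbb R$ is smooth, $\nabla^2\ell\succ0$, $\nabla\ell$ is bounded, and $\min\ell=\ell(0)=0$. After a linear change of outputs, $\nabla^2\ell(0)=I$. The convex conjugate $\ell^*\ge0$ is smooth on the bounded open convex set $\Omega=\nabla\ell(\mathbb R^n)$. Two families will matter.

- **Even losses** satisfy $\ell(-u)=\ell(u)$. Examples are the pseudo-Huber and log-cosh losses.
- **Soft-label cross-entropy** is a sum over examples of $\log\sum_cq_ce^{u_c}-\sum_cq_cu_c$. Here $q$ is a positive probability vector, and $u$ is the deviation of the logits from their optimum, modulo constants. Log-cosh is the case $q=(\frac12,\frac12)$.

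We train, at a fixed learning rate $\eta$, the objective
$$L_\varepsilon(w)=\varepsilon^2\,\ell\big(f(w)/\varepsilon\big)+\varepsilon^2h(w).$$
The smooth term $h$ is a slow forcing, such as weight decay or a second task. In regression, $\varepsilon$ is the Huber parameter. In classification, $1/\varepsilon$ is an output multiplier, as in Chizat et al. (2019). We run for order $\varepsilon^{-2}$ steps, long enough for the kernel to change by order one.

On $M$, the Hessian tends to $J^\top J$. The unstable eigenvalues are therefore the eigenvalues of $K$ above $2/\eta$.

With $u_t=f(w_t)/\varepsilon$, the iteration is
$$w_{t+1}=w_t-\eta\varepsilon J(w_t)^\top s_t-\eta\varepsilon^2\nabla h(w_t).\tag{1}$$
At temperature $T=0$ we take $s_t=\nabla\ell(u_t)$, which is gradient descent. At temperature $T\in(0,1]$ we draw $s_t$ from the density
$$p_T(s\mid u_t)\propto\exp\big[(\langle u_t,s\rangle-\ell^*(s))/T\big],\qquad s\in\Omega.\tag{2}$$
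This density peaks at $\nabla\ell(u_t)$ and has covariance $T\nabla^2\ell(u_t)$ to leading order. For the squared loss, the same formula gives Gaussian label noise.

As $\varepsilon\to0$, we assume that $w_0\to y_0\in M$ and that $u_0$ stays bounded. We call $u_0$ the *initial oscillation*. Put $w^\varepsilon(\tau)=w_{\lfloor\tau/(\eta\varepsilon^2)\rfloor}$. Convergence to a flow means convergence of $w^\varepsilon$ in probability, uniformly on every compact time interval on which the solution from $y_0$ exists in $M$.

### 3.2 Fast and slow variables

Let $y_t=\pi(w_t)$, and define
$$\varphi(y,u,s)=\Pi_y\Big[\nabla h+\sum_{i,j}z_is_j\,\nabla^2f_j\nabla f_i\Big],\qquad z=K(y)^{-1}u.$$

**Lemma 1.** For $w_t$ in a small tube around a compact subset of $M$, and with $m=1+|u_t|$,
$$u_{t+1}=u_t-\eta K(y_t)s_t+O(\varepsilon m),\qquad y_{t+1}=y_t-\eta\varepsilon^2\varphi(y_t,u_t,s_t)+O(\varepsilon^3m^2).$$

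Without noise, the fast variable thus follows the map
$$F_K(u)=u-\eta K\nabla\ell(u),$$
and the slow variable responds to the time average of $\varphi$.

### 3.3 The variational central flow

If $F_K^2(u)=u$, the two gradients along the orbit are opposite, say $\pm r$. They satisfy
$$\eta Kr=\nabla\ell^*(r)-\nabla\ell^*(-r).$$
We call a solution $r$ a *mode* of $K$. The zero mode is the fixed point, and the other modes are two-cycles. Modes are exactly the critical points of
$$\Psi_K(r)=\tfrac\eta4\,r^\top Kr-\tfrac12\big[\ell^*(r)+\ell^*(-r)\big].$$
The two values of $z$ on such a cycle differ by $\eta r$. Hence the average of $\varphi$ over the cycle is
$$v(y,r)=\Pi_y\nabla_y\big[h(y)+\tfrac\eta4\,r^\top K(y)r\big].$$

**Definition 1.** Let $\Phi(K)=\max_r\Psi_K(r)$ and $G(y)=h(y)+\Phi(K(y))$. The *variational central flow* is
$$\frac{dy}{d\tau}\in-\partial G(y),\qquad \partial G(y)=\operatorname{conv}\{v(y,r): r\text{ maximizes }\Psi_{K(y)}\}.\tag{3}$$

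**Proposition 1.** From each point of $M$, (3) has a unique maximal solution. Along it, $\frac{d}{d\tau}G(y)=-|\dot y|^2$ almost everywhere.

## 4 Gradient Descent with Noise

### 4.1 Deriving the corrected flow

Freeze the kernel and consider the Markov chain $z'=z-\eta s$, where $s\sim p_T(\cdot\mid Kz)$. It has a unique stationary law (Lemma 3). Under that law, put
$$C_T(K)=\mathbb E[ss^\top],\qquad A_T(K)=\tfrac12\mathbb E[zs^\top-sz^\top].$$
The matrix $C_T$ is the covariance of $s$. The entries of $-\eta A_T$ are the mean signed areas that $z$ sweeps out per step in the coordinate planes.

**Theorem 1.** Fix $T\in(0,1]$. For every loss as in Section 3.1 and every $\eta>0$, iteration (1) with noise (2) converges to the flow
$$\frac{dy}{d\tau}=-\Pi_y\Big[\nabla h+\underbrace{\frac\eta4\sum_{i,j}(C_T)_{ij}\nabla K_{ij}}_{\text{curvature penalty}}+\underbrace{\sum_{i<j}(A_T)_{ij}[\nabla f_i,\nabla f_j]}_{\text{area term}}\Big].\tag{4}$$
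Here $[\nabla f_i,\nabla f_j]=\nabla^2f_j\nabla f_i-\nabla^2f_i\nabla f_j$, and $C_T,A_T$ are evaluated at $K(y)$. The right side is locally Lipschitz.

The map $F_K$ may be chaotic, and any number of eigenvalues may be unstable. The functions $C_T$ and $A_T$ depend on the loss and the learning rate, but not on the architecture.

### 4.2 Even losses

**Theorem 2.** Let $\ell$ be even, let $\eta>0$, and use the noise (2).

**(a)** The area $A_T$ vanishes, and (4) is the gradient flow on $M$ of $h+\Phi_T(K)$, where
$$\Phi_T(K)=T\log\int_\Omega e^{\Psi_K(r)/T}\,dr.$$

**(b)** If $T\to0$ and $T\log(1/\varepsilon)\to\infty$, then (1) converges to the variational central flow (3).

**(c)** The potential of that flow is
$$G(y)=h(y)+\max_{x\in\mathbb R^d}\big[\ell(J(y)x)-|x|^2/\eta\big].$$

The proof rests on an exact identity. At every learning rate the frozen chain is reversible, and $s$ has the Gibbs law proportional to $e^{\Psi_K/T}$.

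### 4.3 Understanding the correction

**Sharpness-aware minimization.** By part (c), for any sufficiently large fixed $R$,
$$G(y)=\lim_{\varepsilon\to0}\varepsilon^{-2}\max_{|\delta|\le R\varepsilon}\big[L_\varepsilon(y+\delta)-|\delta|^2/\eta\big].$$
This is a penalized form of the objective of Foret et al. (2021). The oscillation carries out the inner maximization.

**Relation to the original flow.** Formally inserting the squared loss gives $\Phi=0$ when $K\preceq(2/\eta)I$, and $\Phi=\infty$ otherwise. Then (3) is gradient flow projected onto the stable set, which is the central flow.

**The quartic correction.** If the even part of $\ell^*$ is replaced by $\frac12|r|^2+\frac14Q(r)$, with $Q$ a positive quartic form, the constraint becomes the penalty
$$\max_{|e|=1}\frac{\big(\frac\eta2e^\top Ke-1\big)_+^2}{4Q(e)}.$$
In general this is not a function of the eigenvalues of $K$.

**Covariances of higher rank.** Each two-cycle has a covariance of rank one. A covariance of higher rank arises in (3) when several cycles tie for the maximum and the noise moves the iterates among them. The next section removes that noise.

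## 5 Gradient Descent without Noise

In this section we assume *low noise*: $T\log(1/\varepsilon)\to0$, with $T=0$ allowed. A *limit path* is a subsequential limit of $w^\varepsilon$, up to its exit from a compact set $D\subset M$. When $T>0$, limits are taken in distribution and statements hold almost surely.

### 5.1 One cycle at a time

**Proposition 2.** For soft-label cross-entropy, every $K\succ0$ has finitely many modes.

**Theorem 3.** Assume low noise, and that each kernel in $K(D)$ has finitely many modes. Assume also that either $\ell$ is even, or $|u_t|\le R_0$ throughout with probability tending to one. Here $R_0>0$ is a constant depending only on $\ell$, $\eta$ and $K(D)$.

**(a)** Every limit path has a right derivative at every time before its exit. This derivative equals $-v(y,r)$ for a single mode $r$ of $K(y)$.

**(b)** If $v(y^*,r)\ne0$ for all modes $r$ of $K(y^*)$, no limit path converges to $y^*$ as $\tau\to\infty$.

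**(c)** Let the mode $r$ be a strict local maximizer of $\Psi_{K(y^*)}$. If $\ell$ is not even, suppose that its cycle lies in $\{|u|<R_0\}$. For every $\delta>0$ there are neighborhoods $O$ of $\nabla\ell^*(r)$ and $B$ of $y^*$ with the following property. If $u_0\in O$ and $y_0\in B$, then, until the path leaves $B$:

- $u_t$ stays within $\delta$ of the cycle, with probability tending to one;
- the limiting velocity stays within $\delta$ of $-v(y^*,r)$.

In (c), the bound $|u_t|\le R_0$ need not be assumed.

Unlike (3), part (a) takes no convex hull. The drift always comes from a covariance of rank at most one, however many eigenvalues are unstable.

### 5.2 One unstable eigenvalue versus several

Let $\lambda_1(K(y^\circ))=2/\eta$, with eigenspace $\mathcal U$. Write $\operatorname{Sym}(\mathcal U)$ for the symmetric matrices supported on $\mathcal U$.

**Definition 2.** The point $y^\circ$ is a *nondegenerate rest point of rank $k$* of the central flow if:

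1. it is a strict local minimizer of $h$ on $\{y\in M:\lambda_1(K(y))\le2/\eta\}$;
2. the map $C\mapsto\Pi\nabla\langle C,K\rangle(y^\circ)$ is injective on $\operatorname{Sym}(\mathcal U)$;
3. $\Pi\nabla h+\Pi\nabla\langle C^\circ,K\rangle=0$ at $y^\circ$ for some positive semidefinite $C^\circ\in\operatorname{Sym}(\mathcal U)$ of rank $k$.

Condition 2 is the analogue on $M$ of the full-rank condition of Cohen et al.

**Theorem 4.** Let $\ell$ be soft-label cross-entropy, assume low noise, and let $\lambda_1(K(y^\circ))=2/\eta$. There are a compact neighborhood $\mathcal N$ of $y^\circ$ and a neighborhood $O$ of $0\in\mathbb R^n$ such that the following holds for $y_0\in\mathcal N$ and $u_0\in O$.

**(a) One eigenvalue.** Suppose $\dim\mathcal U=1$ and $\lambda_1(K(y_0))>2/\eta$. Then $K(y_0)$ has exactly one two-cycle. If $u_0$ is close enough to it, (1) converges to the variational central flow, for as long as that flow stays in the interior of $\mathcal N$ with $\lambda_1(K)>2/\eta$.

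**(b) Several eigenvalues.** Suppose $y^\circ$ is a nondegenerate rest point of rank at least two. Replace $h$ by $ah$, where $a>0$.

- While in $\mathcal N$, every limit path has speed at least $ca$, with $c>0$ independent of $a$. No limit path stays in $\mathcal N$ and converges.
- For all small $a$, there is a nonempty open set of $y_0\in\mathcal N$ from which two nonempty open sets of initial oscillations give different initial velocities. Hence no flow on the weights describes the limit.

For a concrete case of (b), take the two-layer linear model $f(x,W)=Wx$, with $W\in\mathbb R^{2\times2}$. Let $h=\frac12\|W-\gamma I\|_F^2$, where $\gamma>\sqrt{2/\eta}$. On $\{x=0\}$ the kernel is $WW^\top$, and $W=\sqrt{2/\eta}\,I$ is a nondegenerate rest point of rank two.

With the log-cosh loss, this example satisfies the structural hypotheses of both Theorem 2 and Theorem 4. So $1/\log(1/\varepsilon)$ is the exact order of temperature that separates the two behaviors.

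### 5.3 The covariance is not enough

In Theorem 3 the covariance identifies the mode, so a flow for the weights and the covariance together is still conceivable. Far above the threshold, this fails too.

**Theorem 5.** Let $\ell$ be binary cross-entropy with soft labels $(1/P,\,1-1/P)$, for an integer $P\ge3$. Fix $\eta>0$ and a smooth vector field $X$ on a closed ball in $\mathbb R^m$. There is a smooth model with $2m+2$ outputs and $h=0$ with the following properties.

1. The ball is a region of $M$. On it, $K$ is constant and exactly two Hessian eigenvalues are unstable.
2. With low noise, and until the path leaves the ball, (1) converges to $\dot y=X(y)$ from one open set of initial oscillations. From another, it converges to $\dot y=-X(y)$.
3. At any given $y$, the two limiting oscillations have the same mean and covariance.

The two runs differ only in the sign of the area term. Thus the covariance does not determine the trajectory, and the drift need not have a potential.

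## 6 Limitations

We take $\varepsilon\to0$ with the model and the number of outputs fixed, and we assume a nonsingular kernel. We make no numerical claims about practical networks. In particular, our results do not contradict the accuracy of the central flow when the cubic expansion is accurate.

Theorem 2 needs an even loss and the specific noise (2). The other theorems use only the properties of the noise listed in Lemma 2. For general cross-entropy, Theorem 1 gives a flow but no closed formula for its coefficients.

Theorem 4 is local, and part (b) allows the path to leave $\mathcal N$. The models in Theorem 5 are constructed for the purpose.

## 7 Conclusion

In this limit, the central flow can be corrected at every learning rate if there is enough noise to mix the oscillation. For even losses, the correction is an explicit sharpness-aware potential. Without that noise, gradient descent remembers which cycle it is on, and two unstable eigenvalues are enough to defeat every flow on the weights.

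## A Proofs

We work over a compact set $D\subset M$, enlarged slightly when needed. Constants $c,C>0$ do not depend on $\varepsilon$ or $T$, unless $T$ is explicitly fixed.

### A.1 Preliminaries

**Proof of Lemma 1.** Drop the index $t$ and write $w=y+J(y)^\top\zeta$. Since $\varepsilon u=f(w)=K\zeta+O(|\zeta|^2)$, we have $\zeta=\varepsilon z+O(\varepsilon^2m^2)$.

The step $\Delta=w_{t+1}-w_t$ is $O(\varepsilon)$. Expanding $f(w+\Delta)$ and using $K(w)=K(y)+O(\varepsilon m)$ gives the first formula.

Since $\Pi_y\nabla f_j(y)=0$,
$$\Pi_y\nabla f_j(w)=\varepsilon\sum_iz_i\,\Pi_y\nabla^2f_j\nabla f_i+O(\varepsilon^2m^2).$$
Hence $\Pi_y\Delta=-\eta\varepsilon^2\varphi+O(\varepsilon^3m^2)$. The point $w+(I-\Pi_y)\Delta$ lies in the normal space at $y$, so it projects to $y$. Near this point, $D\pi=\Pi_y+O(\varepsilon m)$. The second formula follows. ∎

**Proof of Proposition 1.** The map $\partial G$ is upper semicontinuous, with nonempty compact convex values. Such inclusions have local solutions (Filippov, 1988, §7).

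For $y,y'\in D$ we have $|(I-\Pi_y)(y'-y)|\le C|y'-y|^2$. Use a maximizer at $y$ as a candidate at $y'$, and take convex combinations. This gives
$$G(y')\ge G(y)+\langle v,y'-y\rangle-C|y'-y|^2\qquad\text{for all }v\in\partial G(y).\tag{5}$$
Adding the same inequality with $y$ and $y'$ exchanged gives $\langle v-v',y-y'\rangle\ge-2C|y-y'|^2$. Uniqueness follows from Gronwall's inequality.

At a time where $y$ and $G(y)$ are both differentiable, apply (5) forward and backward in time with $v=-\dot y$. This gives $\frac d{d\tau}G=-|\dot y|^2$. ∎

**Lemma 2.** For $T\in(0,1]$, the noise (2) is bounded and has the following properties.

1. $\mathbb E\langle u,s\rangle\ge c|u|-C$.
2. $\|p_T(\cdot\mid u)-p_T(\cdot\mid u')\|_{\rm TV}\le C|u-u'|/T$.
3. For $|u|\le R$, we have $p_T(s\mid u)\ge e^{-C_R/T}$ on a fixed ball around $s=0$.
4. For $|u|\le R$ and $\delta>0$, we have $\Pr(|s-\nabla\ell(u)|>\delta)\le C_{R,\delta}\,e^{-c_{R,\delta}/T}$.

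*Proof.* The density is proportional to $e^{-\Lambda/T}$, where
$$\Lambda(s)=\ell^*(s)+\ell(u)-\langle u,s\rangle.$$
This function is convex and nonnegative, and it vanishes only at $s_0=\nabla\ell(u)$.

By convexity, $T^{-n}\int e^{-\Lambda/T}ds=\int e^{-\Lambda(s_0+Tx)/T}dx$ is nonincreasing in $T$. Differentiating its logarithm gives $\mathbb E\Lambda\le nT$. Therefore
$$\mathbb E\langle u,s\rangle\ge\ell(u)-nT\ge c|u|-C.$$

Property 2 holds because the logarithm of the density ratio is $O(|u-u'|/T)$. Property 3 holds because the normalizer is at most $\operatorname{vol}\Omega$. For property 4, uniformly in $|u|\le R$, we have $\Lambda\ge2c$ outside the $\delta$-ball around $s_0$, and $\Lambda\le c$ on a ball of fixed radius. ∎

### A.2 Averaging

Put $V(u)=(u^\top K^{-1}u)^{1/2}$. A frozen step $u'=u-\eta Ks$ satisfies
$$V(u')^2=V(u)^2-2\eta\langle u,s\rangle+\eta^2s^\top Ks.\tag{6}$$
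The increments of $V$ are bounded. By (6) and Lemma 2(1), their conditional mean is at most $-c$ when $V$ is large. So for each sufficiently small $\lambda>0$, the function $W=e^{\lambda V}$ and the frozen transition kernel $\mathsf P$ satisfy
$$\mathsf PW\le\gamma W+b,\qquad\gamma<1,\tag{7}$$
uniformly in $T\in(0,1]$ and $K\in K(D)$.

**Lemma 3.** The frozen chain has a unique stationary law $\mu$, and $\mu W\le C$. If $|\psi|\le W$, then
$$\sum_{t\ge0}|\mathsf P^t\psi(u)-\mu\psi|\le e^{C/T}\,W(u).$$

*Proof.* We use the following result of Hairer and Mattingly (2011, Theorems 1.2 and 1.3). Suppose a kernel satisfies (7). Suppose it dominates $\alpha\nu$ on $\{W\le R\}$, where $\nu$ is a probability measure and $R>2b/(1-\gamma)$. Then it has a unique stationary law. With $\beta=\alpha/(2b)$ and any $\gamma_0\in(\gamma+2b/R,1)$, it contracts the distance $\int(1+\beta W)\,d|\mu_1-\mu_2|$ by the factor
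$$\max\Big\{1-\frac\alpha2,\ \frac{2+R\beta\gamma_0}{2+R\beta}\Big\}.$$

Every power $\mathsf P^j$ satisfies (7) with the same ratio $b/(1-\gamma)$, so we may fix $R$ first. By Lemma 2(3), from any point of $\{W\le R\}$, the kernel $\mathsf P^j$ dominates $e^{-C_j/T}$ times $j$ steps of a random walk whose increments are uniform on a fixed ball. For a fixed large $j$, this gives the required minorization with $\alpha=e^{-C/T}$.

The contraction factor is then at most $1-c\alpha$. Summing the geometric series gives the bound $C\alpha^{-2}W$. The bound on $\mu W$ follows from (7). ∎

Let $b_T(y)$ be the stationary mean of $\varphi(y,u,s)$ for the kernel $K(y)$. It is bounded uniformly in $T$. Divide time into blocks of $N=\lceil\varepsilon^{-1/5}\rceil$ steps, and let $y^\varepsilon(\tau)$ be the value of $y_t$ at the start of the current block.

**Lemma 4.** Suppose $T\log(1/\varepsilon)\to\infty$, which includes fixed $T$. Uniformly on bounded time intervals, up to the exit from $D$,
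$$y^\varepsilon(\tau)-y_0+\int_0^\tau b_T(y^\varepsilon(\sigma))\,d\sigma\to0,\qquad w^\varepsilon-y^\varepsilon\to0$$
in probability.

*Proof.* Stop at the first block start $\theta$ at which $y_t\notin D$ or $|u_t|>\log^2(1/\varepsilon)$. In every earlier block, Lemma 1 gives $|u_t|\le CN$, and $y_t$ moves by at most $C\varepsilon^2N^2$.

*Moments.* Evaluate $W$ with the current kernel $K(y_t)$. The errors in Lemma 1 change each increment of $V$ by $o(1)$. So (7) persists before $\theta$, with slightly worse constants. Hence $\mathbb E[W_t;\,t\le\theta]\le C$. By a union bound, the probability of stopping because of $u_t$ is at most $C\varepsilon^{-2}e^{-c\log^2(1/\varepsilon)}$, which tends to zero. This also proves the second claim.

*One block.* Condition on the state $(y,u)$ at the start of a block. Run the frozen chain $\tilde u$ from $u$ with kernel $K(y)$, and couple the draws of $s$ maximally at each step.

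While the draws agree, $|u_t-\tilde u_t|\le C\varepsilon N^2$. By Lemma 2(2), they disagree somewhere in the block with probability at most $C\varepsilon N^3/T$. Also $|\varphi|\le CN$. With Lemma 3, the conditional mean of the block increment of $y$ is therefore
$$-\eta\varepsilon^2N\Big[b_T(y)+O\big(\varepsilon N^4/T\big)+O\big(e^{C/T}W(u)/N\big)\Big].$$
Both errors in the bracket tend to zero in $L^1$, uniformly over the blocks.

*Summing.* There are $O(\varepsilon^{-2}/N)$ blocks. The centered block increments form a martingale of total variance $O(\varepsilon^2N^3)=o(1)$. Doob's inequality completes the proof. ∎

**Proof of Theorem 1.** Stationarity of $\mathbb E[zz^\top]$ under $z'=z-\eta s$ gives $\mathbb E[zs^\top+sz^\top]=\eta C_T$. Thus $\mathbb E[zs^\top]=\frac\eta2C_T+A_T$. Since
$$\nabla K_{ij}=\nabla^2f_i\nabla f_j+\nabla^2f_j\nabla f_i,$$
the right side of (4) equals $-b_T(y)$.

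For the Lipschitz property, fix $T$ and work in the variable $z$. Put $\psi_K(z)=\mathbb E[zs^\top\mid z]$ and
$$g=\sum_{t\ge0}(\mathsf P_K^t\psi_K-\mu_K\psi_K).$$
Lemma 3, applied with $\lambda/2$, gives $|g|\le CW^{1/2}$. Integrating $g-\mathsf P_Kg=\psi_K-\mu_K\psi_K$ against $\mu_{K'}$ gives
$$\mu_{K'}\psi_K-\mu_K\psi_K=\mu_{K'}(\mathsf P_{K'}-\mathsf P_K)g.$$
By Lemma 2(2), the integrand on the right is at most $C\|K-K'\|\,|z|\,W^{1/2}$. Likewise $|\psi_K-\psi_{K'}|\le C\|K-K'\|\,|z|^2$. For $K'$ near $K$, both have $\mu_{K'}$-mean $O(\|K-K'\|)$.

So $b_T$ is locally Lipschitz. Lemma 4 and Gronwall's inequality give convergence. ∎

### A.3 Even losses

**Proof of Theorem 2.** (a) Give the pair $(z,s)$ the density proportional to $e^{H/T}$, where
$$H(z,s)=\langle Kz,s\rangle-\ell^*(s)-z^\top Kz/\eta.$$
The conditional law of $s$ given $z$ is $p_T(\cdot\mid Kz)$. In terms of $z'=z-\eta s$,
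$$H=-z^\top Kz'/\eta-\ell^*\big((z-z')/\eta\big).$$
This is symmetric in $z$ and $z'$, because $\ell^*$ is even. So $z'$ has the same law as $z$, and this is the stationary law.

Completing the square gives
$$H=\Psi_K(s)-\tfrac1\eta\big(z-\tfrac\eta2s\big)^\top K\big(z-\tfrac\eta2s\big).\tag{8}$$
Therefore $s$ has density proportional to $e^{\Psi_K/T}$, and $z-\frac\eta2s$ is an independent centered Gaussian. It follows that $A_T=0$ and $\nabla_K\Phi_T=\frac\eta4C_T$.

(c) Maximizing $H$ first over $z$ gives $\Psi_K(s)$. Maximizing first over $s$ gives $\ell(Kz)-z^\top Kz/\eta$. Hence
$$\Phi(K)=\max_z\big[\ell(Kz)-z^\top Kz/\eta\big].$$
Now put $x=J^\top z$. A component of $x$ in $\ker J$ only lowers the objective in (c), so (c) follows. The same argument shows that every maximizer of $\Psi_K$ has the form $\nabla\ell(Kz)$, and so lies in $\Omega$.

(b) Fix $y$ and $\delta>0$. For $K'$ near $K(y)$, we have $\Psi_{K'}\ge\Phi(K')-\delta$ on a fixed ball in $\Omega$. So the stationary probability that $\Psi_{K'}(s)<\Phi(K')-2\delta$ is at most $C_\delta e^{-\delta/T}$.

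The function $\Psi$ is upper semicontinuous. As $y'\to y$ and $T\to0$, every weak limit of the law of $s$ is therefore supported on the maximizers of $\Psi_{K(y)}$. Thus
$$\operatorname{dist}\big(b_T(y'),\partial G(y)\big)\to0.\tag{9}$$

Take $D$ to be a compact neighborhood of the solution of (3) on the given time interval. Any sequence of paths that satisfies the conclusion of Lemma 4 with vanishing error has a uniformly convergent subsequence. Its limit is Lipschitz. By (9) and the convexity of $\partial G(y)$, the limit satisfies (3) at every point of differentiability before its exit from $D$. By Proposition 1, it is the given solution. ∎

### A.4 Low noise

We have $\langle u,\nabla\ell(u)\rangle\ge\ell(u)\ge c|u|-C$. By (6) and Lemma 1, $u_t$ stays bounded as long as $|s_t-\nabla\ell(u_t)|\le c/2$. By Lemma 2(4) and a union bound, for each fixed $\delta>0$ this difference stays below $\delta$ for $\varepsilon^{-3}$ steps, with probability tending to one.

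It therefore suffices to study deterministic sequences in which $u_t$ is bounded and, uniformly in $t$,
$$u_{t+1}=F_{K(y_t)}(u_t)+o(1),\qquad y_{t+1}-y_t=-\eta\varepsilon^2\big[\varphi(y_t,u_t,\nabla\ell(u_t))+o(1)\big].\tag{10}$$

**Lemma 5.** There are functions $E_K(u)$ and $r_K(u)$, continuous in $(K,u)$, with the following properties. They hold for all $u$ if $\ell$ is even, and for $|u|\le R_0$ in general.

1. $E_K(F_K^2u)\ge E_K(u)$, with equality only if $F_K^2u=u$.
2. $E_K(u)\le2\Psi_K(r_K(u))$, with equality exactly when $F_K^2u=u$. In that case $r_K(u)=\nabla\ell(u)$.

Consequently, if a mode $r$ is a strict local maximizer of $\Psi_K$ and $\nabla\ell^*(r)$ lies in the interior of this range, then $\nabla\ell^*(r)$ is a strict local maximizer of $E_K$.

*Proof.* **Even losses.** Take $E(u)=2\ell(u)-\frac2\eta u^\top K^{-1}u$ and $r_K=\nabla\ell$. Put $\hat u=-F_Ku$, so that $\hat u+u=\eta K\nabla\ell(u)$. Then
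$$E(F_Ku)-E(u)=2\big[\ell(\hat u)-\ell(u)-\langle\nabla\ell(u),\hat u-u\rangle\big].$$
This is positive unless $F_Ku=-u$. That condition is equivalent to $F_K^2u=u$, because $\nabla\ell$ is odd and injective. This proves property 1. Property 2 is (8) with $s=\nabla\ell(u)$.

**General losses.** Write $u_j=F_K^ju$ and $s_j=\nabla\ell(u_j)$. Put $p=s_0+s_1$ and $e=u_2-u_0=-\eta Kp$. Define
$$E(u)=\ell(u_0)+\ell(u_1)-\tfrac\eta2s_0^\top Ks_0-\tfrac14|p|^2,\qquad r=r_K(u)=\tfrac12(s_0-s_1).$$
Then
$$E(F_Ku)-E(u)=\ell(u_2)-\ell(u_0)+\tfrac12\langle s_1-s_0,e\rangle-\tfrac14\big(|s_1+s_2|^2-|p|^2\big).$$
For $|u|\le R$ we have $|p|\le C|e|$ and
$$\ell(u_2)-\ell(u_0)=\langle s_0,e\rangle+\big(\tfrac12+O(R)\big)|e|^2,\qquad s_1+s_2=p+e+O(R|e|).$$
The terms $\langle p,e\rangle$ cancel, leaving
$$E(F_Ku)-E(u)=\big(\tfrac14+O(R)\big)|e|^2.$$
Applying this twice, with $R$ small, proves property 1.

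Next, $s_0-r=s_1+r=p/2$. Adding the Fenchel–Young gaps of the pairs $(u_0,r)$ and $(u_1,-r)$ gives
$$\ell(u_0)+\ell(u_1)=\eta s_0^\top Kr-\ell^*(r)-\ell^*(-r)+\big(\tfrac14+O(R)\big)|p|^2.$$
Substituting $s_0=r+p/2$ yields
$$E(u)=2\Psi_K(r)-\tfrac\eta8\,p^\top Kp+O(R|p|^2).$$
This proves property 2 for small $R$. ∎

An *$\omega$-orbit* of a map $S$ is a sequence with $|x_{t+1}-Sx_t|\le\omega$.

**Lemma 6.** Let $S$ and $E$ be continuous. Suppose that, in a closed ball $\mathcal B$, the map $S$ has exactly $p<\infty$ fixed points, and that $E(Sx)>E(x)$ at all other points. Let $\delta>0$ be small. Then there is $\omega>0$ such that the following hold.

1. After discarding a bounded number of indices, every finite $\omega$-orbit in $\mathcal B$ splits into at most $p$ intervals. On each interval it stays within $\delta$ of one fixed point.
2. If an interior fixed point is a strict local maximizer of $E$, every $\omega$-orbit that starts close enough to it stays within $\delta$ of it.

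*Proof.* Call $\alpha$ *regular* if it is not the value of $E$ at a fixed point. By compactness, the minimum of $E(Sx)$ over $\mathcal B\cap\{E\ge\alpha\}$ then exceeds $\alpha$. So for small $\omega$, an $\omega$-orbit in $\mathcal B$ cannot leave $\{E\ge\alpha\}$.

We claim that for small $\delta'$ and $\omega$, an $\omega$-orbit that begins and ends within $\delta'$ of a fixed point $x^*$ stays within $\delta$ of it. Suppose not, and let $\delta',\omega\to0$. The points just before the first exit accumulate at some $\bar x$ with
$$|\bar x-x^*|\le\delta\le|S\bar x-x^*|.$$
This point is not fixed, since $\delta$ is small. Choose a regular $\alpha$ with $E(\bar x)<\alpha<E(S\bar x)$. If $\alpha<E(x^*)$, the orbit cannot travel from near $x^*$ to near $\bar x$. If $\alpha>E(x^*)$, it cannot return from near $S\bar x$. This proves the claim.

For each fixed point, take the interval between the first and last visits to its $\delta'$-ball. By the claim, these intervals are disjoint. Outside the $\delta'$-balls, $E$ rises by a fixed amount per step when $\omega$ is small. So the gaps between the intervals have bounded length. This proves part 1.

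For part 2, take a regular $\alpha$ just below $E(x^*)$. The set $\{E\ge\alpha,\ |x-x^*|\le\delta\}$ is then so close to $x^*$ that $S$ maps it into the $\delta/2$-ball. It is therefore preserved by $\omega$-orbits. ∎

**Proof of Theorem 3.** Fix $y^*$ and $\delta$, and let $S=F_{K(y^*)}^2$. By (10), while $y_t$ stays in a small enough ball of radius $\rho\le\delta$ around $y^*$, the sequence $u_{2t}$ is an $\omega$-orbit of $S$.

By Lemmas 5 and 6, such a time interval splits into at most $p$ pieces and a bounded number of other steps. On each piece, the velocity averaged over two steps is within $C\delta$ of one vector $-v(y^*,r)$. Passing to a subsequence along which the pieces converge gives the same description of the limit path.

(a) Take $y^*=y(\tau)$ and consider the first piece of positive length after $\tau$. All sufficiently short right difference quotients lie within $C\delta$ of one vector $-v(y^*,r)$. There are finitely many such vectors and $\delta$ is arbitrary, so the right derivative exists and is one of them.

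(b) Let $v_0=\min_r|v(y^*,r)|>0$, and take $C\delta\le v_0/2$. Each piece lasts at most $4\rho/v_0$. So the path cannot stay in the ball for longer than $4p\rho/v_0$.

(c) Apply the last assertion of Lemma 5, followed by Lemma 6(2). ∎

### A.5 Cross-entropy

For one example, $\ell^*(r)=\sum_c(q_c+r_c)\log(1+r_c/q_c)$, where $\sum_cr_c=0$.

**Proof of Proposition 2.** By (6), periodic orbits of $F_K$ are uniformly bounded. So the modes form a compact real-analytic subset of $\Omega\cap(-\Omega)$. If this set were infinite, the curve selection lemma would give a nonconstant analytic arc $r(t)$ in it.

Use as coordinates the logits relative to a reference class $0$ of each example. Put $x=\eta Kr$. The mode equation reads
$$e^{x_c}=\frac{(q_c+r_c)(q_0-r_0)}{(q_c-r_c)(q_0+r_0)}.$$
Since $r$ is linear in $x$, each $e^{x_c}$ is a rational function of $x$ along the arc.

Let $k\ge1$ be the dimension of the $\mathbb Q$-span of the functions $x_c(t)-x_c(0)$. The field generated by all the $x_c$ and $e^{x_c}$ then has transcendence degree at most $k$ over $\mathbb C$.

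Ax (1971) proved that if $k$ power series without constant term are linearly independent over $\mathbb Q$, then they and their exponentials generate a field of transcendence degree at least $k+1$ over $\mathbb C$. This is a contradiction. ∎

**Proof of Theorem 4.** Let $c$ range over all pairs of an example and a class. In the normalization $\nabla^2\ell(0)=I$, we have $r_c=\langle a_c,r\rangle$ for vectors $a_c$ with $\sum_ca_ca_c^\top/q_c=I$.

The even part of $\ell^*$ is $\sum_cq_c\,\chi(r_c/q_c)$, where $\chi(0)=0$ and $\chi'=\operatorname{artanh}$. It is $\frac12|r|^2+O(|r|^4)$, and it exceeds $\frac12|r|^2$ for $r\ne0$. This has three consequences.

- $\Phi(K)\ge0$, with equality exactly when $\lambda_1(K)\le2/\eta$.
- Zero is the unique maximizer of $\Psi_{K(y^\circ)}$.
- The maximizers of $\Psi_{K(y)}$ tend to zero as $y\to y^\circ$.

Apply Theorem 3(c) to the zero mode. It gives $O$ and $\mathcal N$ such that $|u_t|\le R_0$ while the path is in $\mathcal N$. With Proposition 2, all of Theorem 3 then applies in $\mathcal N$. Shrink $\mathcal N$ so that the cycles of all maximizers lie in the interior of $O$.

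The mode equation can be written
$$\tfrac\eta2Kr=\Gamma(r)\,r,\qquad\Gamma(r)=\sum_cg(r_c/q_c)\,\frac{a_ca_c^\top}{q_c}\succeq I,\tag{11}$$
where $g(x)=\operatorname{artanh}(x)/x$ is strictly increasing in $x^2$.

**(a)** Shrink $\mathcal N$ so that $\lambda_2(K)<2/\eta$ on it. For a nonzero mode $r$, the matrix $\frac\eta2K-\Gamma(r)$ is singular, and its second eigenvalue is negative. So it is negative semidefinite, with kernel spanned by $r$.

If $r'$ is another nonzero mode, it follows that $r'^\top(\Gamma(r')-\Gamma(r))r'\le0$. Adding the same inequality with $r$ and $r'$ exchanged gives
$$\sum_c\frac{r_c'^2-r_c^2}{q_c}\big[g(r_c'/q_c)-g(r_c/q_c)\big]\le0.$$
Hence $r_c'^2=r_c^2$ for all $c$. So $\Gamma(r')=\Gamma(r)$, and $r'=\pm r$. When $\lambda_1(K)>2/\eta$, the modes are therefore $0$ and the two maximizers $\pm r$. Their energies $E_K$ are $0$ and $2\Phi(K)>0$.

Take $u_0$ close enough to the cycle that $E_{K(y_0)}(u_0)>\Phi(K(y_0))$. Fix a compact subset of $\mathcal N\cap\{\lambda_1>2/\eta\}$ containing $y_0$, and choose $0<\alpha<\min\Phi$ on this set. The level $\alpha$ is regular for all the corresponding kernels.

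The first step in the proof of Lemma 6 holds uniformly in $K$. Hence $E_{K(y_t)}(u_t)\ge\alpha$ at all even times, while $y_t$ stays in this set. So the zero mode never occurs in Theorem 3(a). Every limit path therefore solves (3), and Proposition 1 gives convergence.

**(b)** We claim that, after shrinking $\mathcal N$,
$$|v(y,r)|\ge ca\qquad\text{for all }a>0,\ y\in\mathcal N\text{ and modes }r\text{ of }K(y).\tag{12}$$
Otherwise there are $y_j\to y^\circ$, $a_j>0$ and modes $r_j$ with $v(y_j,r_j)/a_j\to0$. Conditions 2 and 3 of Definition 2 give $\Pi\nabla h(y^\circ)\ne0$, so $r_j\ne0$ for large $j$.

Put $e_j=r_j/|r_j|$ and $t_j=\eta|r_j|^2/(4a_j)$. Then
$$\Pi\nabla h(y_j)+t_j\,\Pi\nabla\langle e_je_j^\top,K\rangle(y_j)\to0.$$
By (11), $e_j^\top K(y_j)e_j\ge2/\eta$. So along a subsequence, $e_j\to e\in\mathcal U$. By the injectivity in condition 2, the numbers $t_j$ are bounded, and any limit point $t$ satisfies $C^\circ=t\,ee^\top$. This contradicts $\operatorname{rank}C^\circ\ge2$ and proves (12).

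The first assertion of (b) now follows from Theorem 3(a) and (b).

For the second, minimize $G/a=h+\Phi(K)/a$ over a small closed ball around $y^\circ$. As $a\to0$, every limit point of the minimizers $y_a$ has $\Phi=0$ and $h\le h(y^\circ)$. By condition 1, $y_a\to y^\circ$.

So for small $a$ the minimizer is interior, and Danskin's theorem gives $0\in\partial G(y_a)$. By (12), there must be two maximizers $r,r'$ of $\Psi_{K(y_a)}$ with $v(y_a,r)\ne v(y_a,r')$. Both are strict local maximizers, by Proposition 2. Apply Theorem 3(c) to each, with $\delta$ less than half the distance between these two velocities. ∎

### A.6 The area term

**Proof of Theorem 5.** We use unnormalized logit coordinates, in which (10) is unchanged.

*An attracting cycle.* Let $\sigma$ be the sigmoid. A single logit with kernel $k$ evolves by
$$x\mapsto x-\kappa\big(\sigma(x)-1/P\big),\qquad\kappa=\eta k.$$
Put $\Delta=\kappa/P$ and take $x_0\in[\Delta/4,3\Delta/4]$. As $\kappa\to\infty$, induction gives $x_j=x_0-(P-j)\Delta+o(1)$ for $1\le j\le P$. Moreover,
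$$x_P-x_0=\kappa\Big[1-\sigma(x_0)-\sum_{j=1}^{P-1}\sigma(x_j)\Big].$$
At $x_0=\Delta/4$, the term $1-\sigma(x_0)$ has order $e^{-\Delta/4}$ and the sum has order $e^{-3\Delta/4}$. At $x_0=3\Delta/4$ these orders are exchanged. So the bracket changes sign, and there is a cycle of period $P$.

Its multiplier $\prod_j(1-\kappa\sigma'(x_j))$ lies in $(0,1)$ for large $\kappa$. Fix such a $\kappa$, and let $(z_t,s_t)$ denote this cycle.

*Two phases.* Let $K=\operatorname{diag}(k,k,k',\dots,k')$, with $k'$ small enough that $0$ attracts the remaining outputs. Run the first two outputs on the cycle, with the second one step ahead. This is a linearly attracting cycle of $F_K$.

Write a bar for the average over a period. From $z_{t+1}=z_t-\eta s_t$ we get $\overline{z_ts_t}=\frac\eta2\overline{s_t^2}$. Hence
$$A_{12}=\tfrac12\,\overline{z_ts_{t+1}-z_{t+1}s_t}=\tfrac\eta4\,\overline{(s_t+s_{t+1})^2}=:A.$$
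This is positive because the period exceeds two.

Exchanging the first two outputs gives a second attracting cycle, with $A_{12}=-A$. The two cycles have the same mean and covariance, since an autocovariance is even in the lag.

*The model.* Let $n=2m+2$ and $w=(x,y)\in\mathbb R^n\times\mathbb R^m$. For a smooth orthonormal frame $e_1(y),\dots,e_n(y)$, put
$$f_i(x,y)=\sqrt{K_{ii}}\,\langle e_i(y),x\rangle.$$
Then $M=\{x=0\}$, and the kernel on $M$ is $K$. The $l$-th component of $\Pi\nabla^2f_j\nabla f_i$ is $\sqrt{K_{ii}K_{jj}}\,\langle\partial_le_j,e_i\rangle$, which is antisymmetric in $i$ and $j$.

By (10), a run that starts near either cycle tracks it up to $o(1)$, after a transient of vanishing length in $\tau$. The limit therefore solves
$$\dot y_l=\mp2Ak\,\langle\partial_le_2,e_1\rangle.$$

It remains to arrange $\langle\partial_le_2,e_1\rangle=-X_l/(2Ak)$. Identify $\mathbb R^n$ with $\mathbb C^{m+1}$. Choose $\lambda$ large enough that the functions
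$$p_l=\frac1{m+1}+\frac{X_l(y)}{2Ak\lambda}\quad(1\le l\le m),\qquad p_0=1-\sum_{l\ge1}p_l$$
are positive on the ball. Set
$$e_1=e^{-\mathrm i\lambda\sum_ly_l/(m+1)}\big(\sqrt{p_0},\ \sqrt{p_1}\,e^{\mathrm i\lambda y_1},\ \dots,\ \sqrt{p_m}\,e^{\mathrm i\lambda y_m}\big),\qquad e_2=\mathrm i\,e_1.$$
These vectors are orthonormal in $\mathbb R^n$, and
$$\langle\partial_le_2,e_1\rangle=-\lambda\Big(p_l-\frac1{m+1}\Big)=-\frac{X_l}{2Ak}.$$
Since the ball is contractible, they extend to a smooth orthonormal frame over it. The two cycles give $\dot y=X(y)$ and $\dot y=-X(y)$. ∎
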